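# How far the cone assumption can be relaxed in necessary conditions for set optimization with variable domination structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köbis, Le, Tammer and Yao admit domination sets that are only pointed additive semigroups, but they return to convex cones in their coderivative condition for the lower set relation. We ask for which closed pointed semigroups $P$ in a Banach space $Y$ a multiplier in the dual cone $P^+$ always exists. We first consider objective maps whose graphs are locally given by finitely many strictly differentiable inequalities satisfying the Mangasarian–Fromovitz condition. For these maps, convex cones are the only such semigroups if and only if $Y$ contains no copy of $\ell_1$. If the inequalities have Taylor remainders of order $r\in(1,2]$, cones are the only such semigroups when $Y$ has type $r$, while for $r$ above the supremum of the types of $Y$ there is one containing no ray. Finally, we consider closed-graph maps between Asplund spaces with partially sequentially normally compact inverse, assuming that $0$ is not isolated in $P$. Here the known multiplier cone $-N(P,0)$ cannot be reduced for any $P$. It equals the dual of the largest cone in $P$ for every $P$ if and only if $Y$ is reflexive.

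*2020 Mathematics Subject Classification.* 90C46, 49J53, 46B07, 46B20.

*Key words and phrases.* Set optimization, variable domination structures, additive semigroup, coderivative, Fréchet normal, spaces not containing $\ell_1$, Rademacher type.

## 1. Introduction

In set optimization with a variable domination structure, the values of a map $F:X\rightrightarrows Y$ are compared by means of a map $\mathcal K:Y\rightrightarrows Y$. This gives the problem

$$(P_{\mathcal K})\qquad \mathcal K-\operatorname*{Min}_{x\in X}F(x).$$

A distinctive feature of the work of Köbis, Le, Tammer and Yao [17] is that the sets $\mathcal K(y)$ need not be cones. Their passage from the set approach to the vector approach works for pointed additive semigroups. Their necessary condition [17, Theorem 5.7], however, rests on [11] and assumes that

$$\hat{\mathcal Q}(x):=\bigcap_{y\in F(x)}\mathcal K(y)$$

is a closed, convex, pointed cone. For a constant structure $\mathcal K\equiv P$, its conclusion is

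$$\exists\,y^*\in P^+\setminus\{0\}:\quad 0\in D^*F(\bar x,\bar y)(y^*).\tag{1.1}$$

Later conditions for the set approach [7, 9] and for variable structures [10] also use cones. Nonconical domination sets and general preferences are treated in [2, 3, 4, 8]. The standard result for them places the multiplier in the cone $-N(P,0)$, which contains $P^+$. This leaves two questions: when does (1.1) survive without the cone assumption, and what is its best replacement?

We show that the answers depend on the geometry of $Y$. Below, $P$ is a closed pointed semigroup, and "$r$-smooth" refers to graphs given by finitely many inequalities, as in Definition 3.3.

- If $Y$ does not contain $\ell_1$, then (1.1) fails for **every** $P$ that is not a convex cone, even for a $1$-smooth map with locally convex graph. If $Y$ contains $\ell_1$, then (1.1) holds for all $1$-smooth maps for some $P$ containing no ray (Theorem 5.1).
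- For $r$-smooth maps with $1<r\le2$, the first alternative holds if $Y$ has type $r$. The second holds if $r$ exceeds the supremum of the types of $Y$ (Theorem 5.3).
- For nonsmooth maps between Asplund spaces, under the usual closedness and normal compactness assumptions and with $0$ not isolated in $P$, no ray can be removed from $-N(P,0)$. This cone always reduces to the dual of the largest cone in $P$ exactly when $Y$ is reflexive (Theorems 5.5 and 5.6).

The main tools are two separation theorems for semigroups. In Asplund spaces and in suitably smooth spaces, such separation can be deduced from variational principles [6, 20]. Our proofs also apply where those principles fail. The closest analogues we know are convexity theorems of Lyapunov type for vector measures, see [16]. For closed subgroups without lines, see [1].

Section 2 collects the tools we quote. Section 3 introduces the problems under study. Section 4 proves the separation theorems, and Section 5 contains the main results and constructions.

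## 2. Preliminaries

All spaces are real Banach spaces. For $A\subseteq Y$, put $A^+:=\{y^*\in Y^*\mid y^*\ge0\text{ on }A\}$ and $A^\circ:=-A^+$. The Fréchet normal cone to $\Omega$ at $z\in\Omega$ is

$$\hat N(\Omega,z):=\Big\{z^*\ \Big|\ \limsup_{\Omega\ni u\to z}\frac{z^*(u-z)}{\|u-z\|}\le0\Big\}.$$

It is convex and norm closed. We use three facts about the limiting normal cone $N(\Omega,z)$ from [20].

- It contains $\hat N(\Omega,z)$.
- It is the normal cone of convex analysis if $\Omega$ is convex near $z$.
- If the space is Asplund and $\Omega$ is closed around $z$, it consists of the weak\* limits of sequences $z_n^*\in\hat N(\Omega,z_n)$ with $\Omega\ni z_n\to z$.

**Definition 2.1.** Let $(\bar x,\bar y)\in\operatorname{Gr}F$.

(i) A *multiplier* is a functional $y^*\ne0$ with $0\in D^*F(\bar x,\bar y)(y^*)$, that is, $(0,-y^*)\in N(\operatorname{Gr}F,(\bar x,\bar y))$.

(ii) $F^{-1}$ is *partially sequentially normally compact* (PSNC) at $(\bar y,\bar x)$ if the following holds. Whenever $\operatorname{Gr}F\ni(x_n,y_n)\to(\bar x,\bar y)$, $(x_n^*,y_n^*)\in\hat N(\operatorname{Gr}F,(x_n,y_n))$, $\|x_n^*\|\to0$ and $y_n^*\xrightarrow{w^*}0$, we have $\|y_n^*\|\to0$.

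A space $Y$ has *type* $r\in[1,2]$ if there is a constant $C$ such that

$$\mathbb E\Big\|\sum_i\xi_iy_i\Big\|^r\le C\sum_i\mathbb E|\xi_i|^r\,\|y_i\|^r\tag{2.1}$$

for all finite families of vectors $y_i$ and independent, bounded, centered random variables $\xi_i$. This is equivalent to the usual definition with random signs [18, Proposition 9.11]. Let $p(Y)$ be the supremum of the types of $Y$. It does not change on passing to a closed subspace of finite codimension.

**Theorem 2.2.**

(i) (Rosenthal [24]) *If $Y$ contains no isomorphic copy of $\ell_1$, every bounded sequence in $Y$ has a weakly Cauchy subsequence.*

(ii) (Maurey and Pisier [19]) *If $\dim Y=\infty$, $p(Y)\le p\le2$ and $M\in\mathbb N$, there are $e_1,\dots,e_M\in Y$ with $\|c\|_p\le\|\sum_jc_je_j\|\le2\|c\|_p$ for all $c\in\mathbb R^M$.*

(iii) (Pełczyński and Singer [22, 25]) *If $Y$ is not reflexive, there are a bounded basic sequence $(b_n)$ in $Y$ and $f\in Y^*$ with $f(b_n)=1$ for all $n$.*

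## 3. Solution concepts and domination sets

### 3.1. Strongly minimal solutions

As in [17, Theorem 5.7], we assume that for all $y\in Y$ and $d\in\mathcal K(y)$,

$$0\in\mathcal K(y),\quad \mathcal K(y)+\mathcal K(y)\subseteq\mathcal K(y),\quad \mathcal K(y+d)\subseteq\mathcal K(y),\quad \mathcal K(y)\cap(-\mathcal K(y))=\{0\}.\tag{3.1}$$

Then $y\le z:\Leftrightarrow z\in y+\mathcal K(y)$ defines a partial order. A point $\bar x$ is a *strongly minimal solution* of $(P_{\mathcal K})$ for the lower set relation if $F(x)\subseteq\bigcup_{y\in F(\bar x)}(y+\mathcal K(y))$ for all $x$.

**Definition 3.1.** A *domination set* is a closed set $P\subseteq Y$ with $0\in P\ne\{0\}$, $P+P\subseteq P$ and $P\cap(-P)=\{0\}$. We put

$$L(P):=\{y\mid \mathbb R_+y\subseteq P\}$$

and call $P$ *ray-free* if $L(P)=\{0\}$.

The set $L(P)$ is a closed convex cone, the analogue of the tangent wedge in the Lie theory of semigroups [13].

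**Definition 3.2.** Let $P$ be a domination set. A *$P$-problem* consists of a map $F:X\rightrightarrows Y$ with nonempty values, a structure $\mathcal K$ satisfying (3.1), and a point $(\bar x,\bar y)\in\operatorname{Gr}F$ such that:

(i) $\bar x$ is strongly minimal;

(ii) $\bar y\notin y+\mathcal K(y)$ for all $y\in F(\bar x)\setminus\{\bar y\}$;

(iii) $P\subseteq\hat{\mathcal Q}(x)$ for all $x$ in a neighborhood $U$ of $\bar x$.

Every $P$-problem satisfies

$$F(U)\cap(\bar y-P)=\{\bar y\},\tag{3.2}$$

cf. [17, Theorem 4.2]. Indeed, if $y$ belongs to the left side, then $\hat y\le y\le\bar y$ for some $\hat y\in F(\bar x)$. By (ii), $\hat y=\bar y$, so $y=\bar y$.

### 3.2. The Fermat property

**Definition 3.3.** Let $1\le r\le2$. The map $F$ is *$r$-smooth* at $\bar z=(\bar x,\bar y)$ if $\operatorname{Gr}F$ coincides near $\bar z$ with $\{z\mid g_i(z)\le0,\ i=1,\dots,m\}$, where $m\ge1$ and:

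(i) $g(\bar z)=0$ and $g$ is strictly differentiable at $\bar z$;

(ii) $\nabla g(\bar z)^*\lambda\ne0$ for all $\lambda\in\mathbb R^m_+\setminus\{0\}$;

(iii) if $r>1$, then $g(\bar z+h)=\nabla g(\bar z)h+O(\|h\|^r)$.

A domination set $P$ has the *Fermat property* $(\mathrm F_r)$ if every $P$-problem with $F$ $r$-smooth at $(\bar x,\bar y)$ has a multiplier in $P^+$.

All our counterexamples to (1.1) come from the following lemma.

**Lemma 3.4.** *Let $P$ be a domination set. Let $\varphi:Y\to\mathbb R$ be convex and continuous, with $\varphi(0)=0$, $\partial\varphi(0)=\{z^*\}$, $z^*\ne0$, and $\varphi(-k)>0$ for all $k\in P\setminus\{0\}$. Choose $c>0$ with $\inf\varphi<-c$ and put*

$$F(x):=\{y\mid\varphi(y)+\min\{x^2,c\}\le0\}\quad(x\in\mathbb R),\qquad\mathcal K\equiv P.$$

*With $(\bar x,\bar y)=(0,0)$, this is a $P$-problem whose multipliers are exactly the positive multiples of $-z^*$. The graph of $F$ is closed, it is convex near $(0,0)$, and $F^{-1}$ is PSNC at $(0,0)$.*

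*Proof.* The number $c$ exists because $0\notin\partial\varphi(0)$. We have $\emptyset\ne F(x)\subseteq F(0)$ and $F(0)\cap(-P)=\{0\}$, so this is a $P$-problem.

The graph is closed, and near the origin it coincides with the convex set $\{x^2+\varphi(y)\le0\}$. Slater's condition holds, so the normal cone at the origin is $\mathbb R_+(0,z^*)$.

This convex set contains a ball $B(z_0,\delta)$. Every normal $w^*$ at one of its points $z$ therefore satisfies $\delta\|w^*\|\le w^*(z-z_0)$. This gives the PSNC property. □

We apply the lemma to normals of $P$.

**Proposition 3.5.** *Let $P$ be a domination set and $z^*\notin P^\circ$. Suppose that either $r=1$ and $z^*\in\hat N(P,0)$, or $1<r\le2$ and $z^*(k)\le\|k\|^r$ on $P$. Then some problem as in Lemma 3.4 is $r$-smooth and has no multiplier in $P^+$.*

*Proof.* We take $\varphi(y):=z^*(y)+\omega(\|y\|)$. For $r>1$, let $\omega(t):=2t^r$. For $r=1$, let

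$$\varepsilon(s):=\sup\big(\{0\}\cup\{z^*(k)/\|k\|\mid k\in P,\ 0<\|k\|\le s\}\big),\qquad\omega(t):=t^2+\int_0^{2t}\varepsilon(s)\,ds.$$

The function $\varepsilon$ is bounded and nondecreasing, $\varepsilon(0+)=0$, and $\omega(t)>t\varepsilon(t)$ for $t>0$.

In both cases $\omega$ is convex and increasing, and its Lipschitz constant on $[0,t]$ tends to $0$ as $t\downarrow0$. Hence $\varphi$ is convex and strictly differentiable at $0$ with derivative $z^*$. Moreover, $\varphi(-k)>0$ on $P\setminus\{0\}$. Lemma 3.4 applies, and $g(x,y)=x^2+\varphi(y)$ satisfies Definition 3.3. □

In the other direction, it suffices to approximate directions in finitely many coordinates at a time.

**Proposition 3.6.** *Let $P$ be a domination set, and let $V\subseteq Y$ satisfy $V+V\subseteq V$ and $P\subseteq\operatorname{cl}V$. Suppose that for every $v\in V$ and every continuous linear $T:Y\to\mathbb R^m$ there are $0<t_n\to0$ and $k_n\in P\setminus\{0\}$ with*

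$$\frac{Tk_n}{t_n}\to Tv,\qquad\begin{cases}\|k_n\|=O(t_n)&\text{if }r=1,\\ \|k_n\|^r=o(t_n)&\text{if }r>1.\end{cases}\tag{3.3}$$

*Then $P$ has $(\mathrm F_r)$.*

*Proof.* Consider an $r$-smooth $P$-problem and write $\nabla g(\bar z)(u,y)=Au+Ty$. For $u\in X$ and $v\in V$, (3.3) gives

$$g(\bar x+t_nu,\bar y-k_n)=t_n(Au-Tv)+o(t_n).$$

By (3.2), the additive semigroup $\{Au-Tv\mid u\in X,\ v\in V\}$ does not meet $-\operatorname{int}\mathbb R^m_+$. The closure of the set of its positive rational multiples is a convex cone with the same property.

Separation yields $\lambda\in\mathbb R^m_+\setminus\{0\}$ with $\langle\lambda,Au-Tv\rangle\ge0$ for all $u$ and $v$. Hence $A^*\lambda=0$ and $y^*:=-T^*\lambda\in V^+\subseteq P^+$. Finally, $(0,-y^*)=\nabla g(\bar z)^*\lambda$ is a nonzero Fréchet normal to $\operatorname{Gr}F$ at $\bar z$. □

In particular, if $P$ is a convex cone, it has $(\mathrm F_r)$ for every $r$: take $V=P\setminus\{0\}$ and $k_n=t_nv$.

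## 4. Relationships between normals and rays of a domination set

We need the following lemma. For convex sets it goes back to Bourgain, see [12]. We include a proof of the form used here.

**Lemma 4.1.** *Suppose that $Y$ does not contain $\ell_1$. Let $W\subseteq Y^*$ be nonempty and weak\* compact, and let $\gamma>0$. Then there are nonempty, relatively weak\* open sets $O_1,\dots,O_N\subseteq W$ with $\operatorname{diam}\frac1N(O_1+\dots+O_N)\le\gamma$.*

*Proof.* Suppose not. We construct relatively open sets $O_\sigma$, indexed by finite binary words, starting with $O_\emptyset=W$. Given the sets with $|\sigma|=n$, choose a unit vector $u_n\in Y$ and $a_\sigma,b_\sigma\in O_\sigma$ with

$$2^{-n}\sum_{|\sigma|=n}(a_\sigma-b_\sigma)(u_n)>\gamma.$$

Let $O_{\sigma0}:=\{z^*\in O_\sigma\mid|(z^*-a_\sigma)(u_n)|<\gamma/8\}$, and define $O_{\sigma1}$ in the same way with $b_\sigma$.

For each $N$, choose a point of $O_\tau$ for every word $\tau$ of length $N$. Let $\mu_N$ be the average of the corresponding Dirac measures. For $l<n<N$, pair the words $\sigma0\tau'$ and $\sigma1\tau'$, where $|\sigma|=n$. The values at $u_n$ of paired points differ by more than $3\gamma/4$ on average. Their values at $u_l$ differ by at most $\gamma/4$. Hence

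$$\int_W|z^*(u_n-u_l)|\,d\mu_N(z^*)\ge\gamma/4.$$

A weak\* cluster point of $(\mu_N)$ in $C(W)^*$ is a probability measure satisfying this inequality for all $l<n$. By dominated convergence, $(u_n)$ has no weakly Cauchy subsequence. This contradicts Theorem 2.2(i). □

We can now prove the first separation theorem.

**Theorem 4.2.** *Suppose that $Y$ does not contain $\ell_1$, and let $P$ be a domination set. For every $v\notin L(P)$ there is $z^*\in\hat N(P,0)$ with $z^*(v)>0$.*

*Proof.* After rescaling $v$, we may assume $d:=\operatorname{dist}(v,P)>0$. Throughout, $S$ denotes an at most countable subset of $P$, and $w(S):=\sum_{k\in S}\|k\|$.

Call a weak\* compact set $W\subseteq Y^*$ *stable*, with constant $\varepsilon>0$, if $W\cap S^\circ\ne\emptyset$ whenever $w(S)<\varepsilon$. Taking unions of sets $S$ gives two properties.

- **(S1)** If $W$ is stable with constant $\varepsilon$ and $w(S)<\varepsilon$, then $W\cap S^\circ$ is stable.
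- **(S2)** Given $\varepsilon>0$ and countably many weak\* compact sets that are not stable, there is $S$ with $w(S)<\varepsilon$ such that $S^\circ$ misses all of them.

*Step 1: The set $W_0:=\{z^*\mid\|z^*\|\le1,\ z^*(v)\ge d/2\}$ is stable.*

Let $w(S)<d/2$. Rounding coefficients down to integers shows that every point of the convex cone generated by $S$ lies within $w(S)$ of $P$. So this cone has distance at least $d/2$ from $v$. Separation gives a point of $W_0\cap S^\circ$.

For $\gamma>0$ and $j\in\mathbb N$, define the weak\* closed convex set

$$H(\gamma,j):=\{z^*\mid z^*(k)\le\gamma\|k\|\text{ for all }k\in P\text{ with }\|k\|\le1/j\}.$$

*Step 2: For every $\gamma>0$, every stable convex set $W$ meets some $H(\gamma,j)$.*

Let $W'$ consist of those $z^*\in W$ for which $W\cap O$ is stable for every weak\* closed neighborhood $O$ of $z^*$. The set $W'$ is weak\* closed.

Every stable subset of $W$ meets $W'$. Otherwise, by compactness, it would be covered by finitely many sets that are not stable, contrary to (S2). In particular, $W'\ne\emptyset$.

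Apply Lemma 4.1 to $W'$, choose $z_i^*\in O_i$, and put $z^*:=\frac1N\sum_iz_i^*\in W$. Choose weak\* closed neighborhoods $\tilde O_i$ of $z_i^*$ with $\tilde O_i\cap W'\subseteq O_i$. By (S1), the sets $W\cap\tilde O_i\cap\{k\}^\circ$ are stable for all $i$ and all sufficiently small $k\in P$. They therefore meet $W'$. Thus for each such $k$ there are $u_i^*\in O_i$ with $u_i^*(k)\le0$, and

$$z^*(k)\le\Big(z^*-\frac1N\sum_iu_i^*\Big)(k)\le\gamma\|k\|.$$

*Step 3: In the situation of Step 2, some $W\cap H(\gamma,j)$ is stable.*

Otherwise, (S2) and (S1) give $S$ such that $W\cap S^\circ$ is stable and misses every $H(\gamma,j)$. This set is convex, which contradicts Step 2.

By Steps 1 and 3, there are stable sets $W_n=W_{n-1}\cap H(1/n,j_n)$ for $n\ge1$. By compactness they have a common point $z^*$. Then $z^*\in\hat N(P,0)$ and $z^*(v)\ge d/2$. □

The second separation theorem uses random rounding, in the spirit of Maurey's empirical method [23].

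**Theorem 4.3.** *Suppose that $Y$ has type $r\in(1,2]$, and let $P$ be a domination set. For every $v\notin L(P)$ there is $z^*\in Y^*$ with $z^*(v)>0$ and $z^*(k)\le\|k\|^r$ for all $k\in P$.*

*Proof.* We may assume $v\notin P$. Define

$$\psi(y):=\inf\Big\{\Big\|y-\sum_i\lambda_ik_i\Big\|+\sum_i\lambda_i\|k_i\|^r\Big\},$$

where the infimum is over finite families $\lambda_i\ge0$, $k_i\in P$. The function $\psi$ is sublinear, $0\le\psi\le\|\cdot\|$, and $\psi(k)\le\|k\|^r$ on $P$.

Given such a family, take independent random integers $n_i\in\{\lfloor\lambda_i\rfloor,\lfloor\lambda_i\rfloor+1\}$ with mean $\lambda_i$. Then $\sum_in_ik_i\in P$ and $\mathbb E|n_i-\lambda_i|^r\le2\lambda_i$. By (2.1),

$$\operatorname{dist}\Big(\sum_i\lambda_ik_i,P\Big)^r\le2C\sum_i\lambda_i\|k_i\|^r.$$

Since $P$ is closed and $v\notin P$, it follows that $\psi(v)>0$. The Hahn–Banach theorem gives a linear $z^*\le\psi$ with $z^*(v)=\psi(v)$. □

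**Remark 4.4.** The inclusion $k+P\subseteq P$ implies

$$\hat N(P,k)\subseteq\hat N(P,0)\qquad(k\in P).\tag{4.1}$$

In Asplund spaces, Theorem 4.2 can also be deduced from (4.1) and the representation of Clarke normals in [20, Theorem 3.57]. This route is unavailable in other spaces, since every non-Asplund space has a nonempty proper closed subset with no nonzero Fréchet normal [20, Corollary 2.21]. Theorem 4.2 covers, for example, the non-Asplund James tree space [14]. Likewise, Theorem 4.3 covers nonreflexive spaces of type 2 [15], which have no equivalent uniformly smooth norm.

## 5. Optimality conditions

We begin with $1$-smooth problems.

**Theorem 5.1.** *For a Banach space $Y$, the following are equivalent.*

(i) *$Y$ contains no isomorphic copy of $\ell_1$.*

(ii) *Every domination set in $Y$ with $(\mathrm F_1)$ is a convex cone.*

(iii) *Every domination set in $Y$ with $(\mathrm F_1)$ contains a ray.*

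*Proof.* (i)⇒(ii). If $P$ is not a convex cone, there is $v\in P\setminus L(P)$. Theorem 4.2 gives $z^*\in\hat N(P,0)\setminus P^\circ$, and Proposition 3.5 applies.

(ii)⇒(iii) is clear.

(iii)⇒(i). It suffices to construct a ray-free domination set in $\ell_1$ that satisfies the hypothesis of Proposition 3.6 with $r=1$, because that hypothesis is preserved by isomorphic embeddings.

Index the unit vectors $e_I$ of $\ell_1$ by the dyadic intervals $I\subseteq[0,1)$. Define the contraction $q:\ell_1\to L_1[0,1]$ by $qe_I:=\mathbf 1_I/|I|$. Put

$$f(y):=\int_0^1qy,\qquad\nu(y):=\sum_I|I|\,|y_I|,$$

$$P:=\{y\mid qy\in\{0,1,2,\dots\}\text{ a.e.},\ \nu(y)\le f(y)\},\qquad V:=\{y\mid qy\ge0,\ \nu(y)<f(y)\}.$$

Since $\nu$ is a continuous norm, $P$ is a closed pointed semigroup containing $0$. If $\mathbb R_+y\subseteq P$, then $qy=0$, so $\nu(y)\le f(y)=0$ and $y=0$. Also $V+V\subseteq V$. Finally, $y+\varepsilon e_I\in V$ for $y\in P$, $\varepsilon>0$ and $|I|<1$, so $P\subseteq\operatorname{cl}V$.

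We now verify (3.3), which also shows $P\ne\{0\}$. Let $v\in V$. By rescaling, assume $f(v)=1$. Define the contractions

$$R_ny:=\sum_{|I|=2^{-n}}\Big(\int_Iqy\Big)e_I.$$

Let $v_n$ be the restriction of $v$ to the coordinates with $|I|\ge2^{-n}$, and put $z_n:=v_n-R_nv_n$. Then

$$qz_n=0,\qquad\|z_n\|\le2\|v\|,\qquad\nu(z_n)\le\nu(v)+2^{-n}\|v\|.$$

For $|I|=2^{-n}$, put $w_I:=e_I+z_n$. These vectors are uniformly bounded, and $f(w_I)=1$. Since $\nu(v)<1$, we have $\nu(w_I)\le1$ for large $n$. As $q(2^{-n}w_I)=\mathbf 1_I$, it follows that $2^{-n}w_I\in P$ for large $n$. Moreover,

$$\sum_{|I|=2^{-n}}\Big(\int_Iqv\Big)w_I=v_n+R_n(v-v_n)\longrightarrow v,$$

and the left side is a convex combination.

Let $T:\ell_1\to\mathbb R^m$ be given. By Carathéodory's theorem, the image of this combination under $T$ equals a convex combination $\sum_{i=0}^m\lambda_iTw_{I_i}$, where $\lambda_i$ and $I_i$ depend on $n$. Set

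$$k_n:=\sum_{i=0}^m\lceil n\lambda_i\rceil\,2^{-n}w_{I_i}\in P\setminus\{0\},\qquad t_n:=n2^{-n}.$$

Then $\|k_n/t_n-\sum_i\lambda_iw_{I_i}\|=O(1/n)$, which gives (3.3). □

Asplund spaces do not contain $\ell_1$. So the first implication shows that [17, Theorem 5.7] extends to no nonconical domination set.

**Corollary 5.2.** *Let $Y$ be Asplund, and let $P\subseteq Y$ be any domination set that is not a convex cone. There is a problem with $X=\mathbb R$ and $\mathcal K\equiv P$ that satisfies all hypotheses of [17, Theorem 5.7] except the cone assumption on $\hat{\mathcal Q}$, and violates its conclusion. The objective map can be chosen $1$-smooth, with a graph that is convex near the solution.*

*Proof.* Take the problem given by Theorem 4.2 and Proposition 3.5. In view of Lemma 3.4, only the hypotheses involving $\hat{\mathcal Q}\equiv P$ remain. This map has closed graph, is lower semicontinuous, and its values share a nonzero element.

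The two sets in the alliedness assumption are $\operatorname{Gr}F\times Y$ and $X\times Y\times P$. Their Fréchet normals have the forms $(x^*,y^*,0)$ and $(0,0,k^*)$. If sums of such normals tend to zero, so do both summands. Thus the sets are allied.

The conclusion of the theorem would give (1.1), which fails. □

Additional smoothness changes the answer, and the threshold is the type index of $Y$.

**Theorem 5.3.** *Let $Y$ be a Banach space.*

(i) *If $Y$ has type $r\in(1,2]$, in particular if $1<r<p(Y)$, then a domination set has $(\mathrm F_r)$ if and only if it is a convex cone.*

(ii) *If $p(Y)<2$, then $Y$ contains a ray-free domination set that has $(\mathrm F_r)$ for every $r\in(p(Y),2]$.*

*Proof.* Part (i) follows from Theorem 4.3 and Propositions 3.5 and 3.6. We prove (ii).

*Step 1: Construction.* Fix numbers $p(Y)<p_n<s_n\le2$ with $s_n\to p(Y)$. Start with a unit vector $e_0$, and put $G_0:=\{e_0\}$, $Y_0:=\mathbb Re_0$ and $Z_0:=Y$.

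At stage $n\ge1$, let $V_{n-1}$ be the countable set of nonempty finite sums of elements of $G_0\cup\dots\cup G_{n-1}$, with repetitions allowed. Choose $v_n\in V_{n-1}$. By a diagonal enumeration, we arrange that every element of $V:=\bigcup_nV_n$ is chosen infinitely often.

Choose $t_n\in(0,1/n]$, put $a_n:=t_n^{1/s_n}$, and then choose $M_n\in\mathbb N$, so that

$$t_na_n^{-p_n}\|v_n\|\le2^{-n},\qquad a_nM_n^{1/p_n-1}\le t_n/n.\tag{5.1}$$

This is possible because $1<p_n<s_n$.

Intersecting $Z_{n-1}$ with the kernels of finitely many functionals, we obtain a closed subspace $Z_n$ of finite codimension with $\|y\|\le2\|y+z\|$ for all $y\in Y_{n-1}$ and $z\in Z_n$. By Theorem 2.2(ii), there are $e_{n1},\dots,e_{nM_n}\in Z_n$ with

$$\|c\|_{p_n}\le\Big\|\sum_jc_je_{nj}\Big\|\le2\|c\|_{p_n}.\tag{5.2}$$

Put

$$G_n:=\{t_nv_n+a_ne_{nj}\mid1\le j\le M_n\},\qquad Y_n:=Y_{n-1}+\operatorname{span}\{e_{nj}\mid1\le j\le M_n\}.$$

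Finally, let $P:=\operatorname{cl}V$. This is a closed semigroup.

The spaces $Z_n$ decrease. Hence the natural projections $\Pi_n$ onto $Y_n$ have norm at most $2$ on $Y_\infty:=\operatorname{cl}\bigcup_nY_n$, and they converge pointwise to the identity there. The coordinate functionals $e_0^*$ and $e_{nj}^*$ are therefore continuous on $Y_\infty$ and separate its points. By induction, they are nonnegative on $V$, and $e_0^*>0$ on $V$.

*Step 2: Condition (3.3).* Let $r>p(Y)$, $v\in V$ and $T=(T_1,\dots,T_m):Y\to\mathbb R^m$. Choosing signs in (5.2) gives

$$\sum_j|T_ie_{nj}|\le2\|T_i\|M_n^{1/p_n}.$$

So there is $j=j(n)$ with $\|Te_{nj}\|\le C_TM_n^{1/p_n-1}$, where $C_T$ depends only on $T$.

Along the indices with $v_n=v$, put $k_n:=t_nv+a_ne_{nj}\in P\setminus\{0\}$. By (5.1) and $t_n\le a_n$,

$$\|Tk_n/t_n-Tv\|\le C_T/n,\qquad\|k_n\|^r/t_n\le(\|v\|+2)^r\,t_n^{r/s_n-1}\to0.$$

This is (3.3). It also shows that $0\in P$.

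*Step 3: $P$ is pointed.* Fix $n$. There is $c_n>0$ such that

$$\|\Pi_ny\|\le c_ne_0^*(y)\tag{5.3}$$

on the finite set $G_0\cup\dots\cup G_n$. This inequality is preserved by sums. For $y\in G_l$ with $l>n$, we have $\Pi_ny=t_l\Pi_nv_l$ and $e_0^*(y)=t_le_0^*(v_l)$. By induction, (5.3) holds on $V$, and hence on $P$. If $\pm y\in P$, then $\Pi_ny=0$ for every $n$, so $y=0$.

Thus $P$ is a domination set. By Step 2 and Proposition 3.6, it has $(\mathrm F_r)$ for all $r\in(p(Y),2]$.

*Step 4: $P$ is ray-free.* Write $y\in V$ as a finite sum

$$y=m_0e_0+\sum_{n,j}m_{nj}(t_nv_n+a_ne_{nj})$$

with nonnegative integer coefficients, and put $m_n:=\sum_jm_{nj}$ for $n\ge1$. All $v_l$ have nonnegative coordinates, so $e_{nj}^*(y)\ge a_nm_{nj}$. Integrality gives $m_{nj}\le m_{nj}^{p_n}$. Hence (5.2) yields

$$a_nm_n^{1/p_n}\le\|(\Pi_n-\Pi_{n-1})y\|\le4\|y\|.$$

Let $\Lambda$ be the additive group generated by $e_0$ and all $a_ne_{nj}$. By (5.1),

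$$\operatorname{dist}(y,\Lambda)\le\sum_{n\ge1}m_nt_n\|v_n\|\le\eta(\|y\|),\qquad\eta(\tau):=\sum_{n\ge1}2^{-n}(4\tau)^{p_n}.$$

The function $\eta$ is continuous, so $\operatorname{dist}(y,\Lambda)\le\eta(\|y\|)$ on all of $P$. Since every $p_n>1$, dominated convergence gives $\eta(\tau)=o(\tau)$ as $\tau\downarrow0$.

Now let $y\in L(P)$, and let $e^*$ be a coordinate functional. Then $e^*(\Lambda)=a\mathbb Z$ for some $a>0$. For small $\tau>0$,

$$\tau|e^*(y)|=\operatorname{dist}(e^*(\tau y),a\mathbb Z)\le\|e^*\|\,\eta(\tau\|y\|)=o(\tau).$$

So all coordinates of $y$ vanish, and $y=0$. □

**Example 5.4.** Let $1\le r\le2$. By Theorems 5.1 and 5.3, the orders $r$ for which a nonconical domination set with $(\mathrm F_r)$ exists are as follows.

| $Y$ | orders $r$ |
|---|---|
| $\ell_1$, $L_1[0,1]$, $C[0,1]$ | all |
| $c_0$ | exactly $r>1$ |
| $\ell_p$, $L_p[0,1]$ with $1<p<2$ | exactly $r>p$ |
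| $\mathbb R^n$; $\ell_p$, $L_p[0,1]$ with $2\le p<\infty$ | none |

In $L_p[0,1]$, the classical semigroup $P$ of functions with values in $\{0,1,2,\dots\}$ attains these orders. To see this, let $Ty=\int yh$, and let $v\ge0$ with $\int v=1$. Then $Tv$ lies in the closed convex hull of the essential range of $h$. So there are sets $E_n$ of measure $t_n\to0$ with $T\mathbf 1_{E_n}/t_n\to Tv$. Since $\|\mathbf 1_{E_n}\|=t_n^{1/p}$, Proposition 3.6 applies if $r>p$ or $r=p=1$.

We now turn to nonsmooth problems. If $0$ is isolated in $P$, there need not be any multiplier: take $F$ constantly equal to a small closed ball centered at $\bar y$. We exclude this case.

Part (i) of the next theorem is the known multiplier rule for nonconical sets, cf. [3, 4], and we recall its proof. The new part is (ii). The convex function used there is modeled on constructions of Borwein and Fabian [5].

**Theorem 5.5.** *Let $Y$ be Asplund, and let $P$ be a domination set in which $0$ is not isolated. Consider the $P$-problems for which $X$ is Asplund, $\operatorname{Gr}F$ is closed, and $F^{-1}$ is PSNC at $(\bar y,\bar x)$.*

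(i) *Each of them has a multiplier in $-N(P,0)$.*

(ii) *For every nonzero $y^*\in-N(P,0)$, one of them has only the positive multiples of $y^*$ as multipliers.*

*Thus $-N(P,0)$ is the smallest cone that contains a multiplier of every such problem.*

*Proof.* (i) Put $\Omega:=X\times(\bar y-P)$. For $k\in P\setminus\{0\}$ we have $k+P\subseteq P\setminus\{0\}$. So, by (3.2), $\operatorname{Gr}F$ and $\Omega-(0,k)$ do not meet in $U\times Y$. Such $k$ can be arbitrarily small, so $(\bar x,\bar y)$ is a local extremal point of $\operatorname{Gr}F$ and $\Omega$.

The approximate extremal principle [20, Theorem 2.20] gives $\operatorname{Gr}F\ni z_n\to(\bar x,\bar y)$, $P\ni k_n\to0$, and

$$(x_n^*,-y_n^*)\in\hat N(\operatorname{Gr}F,z_n),\qquad w_n^*\in-\hat N(P,k_n),$$

with $\|x_n^*\|\to0$, $\|y_n^*-w_n^*\|\to0$ and $\|y_n^*\|\to1$. Since $Y$ is Asplund, a subsequence of $(y_n^*)$ converges weak\*. Its limit lies in $-N(P,0)$. It is nonzero by the PSNC property, and hence is a multiplier.

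(ii) Put $z^*:=-y^*$. By (4.1), there is a sequence $z_n^*\in\hat N(P,0)$, necessarily bounded, that converges weak\* to $z^*$. Choose $\rho_n\downarrow0$ such that $z_n^*(k)\le\|k\|/n$ for all $k\in P$ with $\|k\|\le\rho_n$. Define

$$\varphi(y):=\max\Big\{\|y\|-\rho_1,\ \sup_n\Big(z_n^*(y)+\frac{3\|y\|-\rho_{n+1}}n\Big)\Big\}.$$

This function is convex and Lipschitz, and $\varphi(0)=0$.

Let $k\in P\setminus\{0\}$. If $\|k\|>\rho_1$, then $\varphi(-k)>0$. If $\rho_{n+1}\le\|k\|\le\rho_n$, then $\varphi(-k)\ge\|k\|/n>0$.

Each term in the definition of $\varphi$ is negative at $0$. So any finite number of them can be discarded when computing the directional derivative at $0$. This gives

$$\varphi'(0;y)\le\limsup_n\big(z_n^*(y)+3\|y\|/n\big)=z^*(y).$$

Hence $\partial\varphi(0)=\{z^*\}$, and Lemma 3.4 completes the proof. □

It remains to decide whether this optimal condition uses more of $P$ than its rays.

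**Theorem 5.6.** *Let $Y$ be Asplund.*

(i) *For every domination set $P$, the cone $-N(P,0)$ is a weak\* dense subset of $L(P)^+$. If $Y$ is reflexive, the two cones are equal.*

(ii) *If $Y$ is not reflexive, there is a ray-free domination set $P$, with $0$ not isolated, such that $-N(P,0)$ lies in a norm closed half-space of $Y^*=L(P)^+$.*

*Proof.* (i) Clearly $\hat N(P,0)\subseteq L(P)^\circ$. By (4.1), also $N(P,0)\subseteq L(P)^\circ$. Theorem 4.2 and the bipolar theorem show that $\hat N(P,0)$ is weak\* dense in $L(P)^\circ$. If $Y$ is reflexive, the norm closed convex cone $\hat N(P,0)$ is weak\* closed.

(ii) Take $f$ and the basic sequence from Theorem 2.2(iii). Relabel its terms as $u_i$ and $b_{ij}$ with $i,j\ge1$. Let $u_i^*$ and $b_{ij}^*$ be the coordinate functionals on its closed span, and let $\beta$ bound the norms of its terms. Let $P$ be the closed semigroup generated by $0$ and the vectors

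$$k_{ij}:=\frac1j\Big(u_i+\frac{b_{ij}}i\Big).$$

All coordinates are nonnegative on $P$, so $P$ is pointed. Since $k_{ij}\to0$ as $j\to\infty$, the point $0$ is not isolated. For every $N$, the inequality

$$f(y)\ge\sum_{i\le N}\Big(1+\frac1i\Big)u_i^*(y)\tag{5.4}$$

holds for the generators, and hence on $P$.

Let $y\in L(P)$. Since $b_{ij}^*(P)\subseteq\frac1{ij}\mathbb Z$, all $b_{ij}^*(y)$ vanish. Thus $f(y)=\sum_iu_i^*(y)$. Now (5.4) forces $u_i^*(y)=0$ for all $i$, so $y=0$.

For $z^*\in\hat N(P,0)$, letting $j\to\infty$ along $k_{ij}$ gives $z^*(u_i)\le\beta\|z^*\|/i$. By (4.1), every element of $N(P,0)$ is the weak\* limit of a bounded sequence of such functionals. Therefore $\liminf_iy^*(u_i)\ge0$ for all $y^*\in-N(P,0)$. A weak\* cluster point $u^{**}\in Y^{**}$ of $(u_i)$ is thus nonnegative on $-N(P,0)$. It is nonzero because $u^{**}(f)=1$. □

## 6. Conclusions

In Asplund spaces, the necessary condition of [17] for strongly minimal solutions under the lower set relation fails for every closed pointed semigroup that is not a convex cone. For $1$-smooth problems, this rigidity characterizes the spaces not containing $\ell_1$. For $r$-smooth problems with $1<r\le2$, it holds under type $r$ and fails for $r>p(Y)$. Under the assumptions of Theorem 5.5, the best replacement for $P^+$ is $-N(P,0)$, and this can improve on $L(P)^+$ exactly in nonreflexive spaces.

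Two questions remain open here. Theorem 5.3 does not decide the endpoint $r=p(Y)>1$ when $Y$ fails to have type $p(Y)$. Also, our ray-free examples are proved to satisfy (1.1) only for graphs given by finitely many inequalities, and we have not treated equality constraints.
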